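# Differentially Private Inference for Many Quantile Regression Coefficients: Exact Interval Lengths and Band Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private debiasing gives a confidence interval for one regression coefficient at almost no cost. We determine the exact cost of reporting $k$ coefficients from $N$ records under $\mu$-Gaussian differential privacy, in sparse quantile regression with unknown design and heteroscedastic errors. Let $t=\sqrt{2\log_+\{k/(N\mu^2)\}}$. When $k\gg N\mu^2$, the minimax half-length of intervals that each have coverage $1-\alpha$ is $t+\Phi^{-1}(1-2\alpha)+o(1)$ standard errors. Privacy thus forces a multiplicity correction even when no simultaneous guarantee is requested. For simultaneous bands over $s$-sparse vectors, the minimax half-width is asymptotic to $\max\{(T+S)/2,\;t+S\}$ standard errors, where $T=\sqrt{2\log k}$ and $S=\sqrt{2\log s}$. For very sparse vectors, privacy is therefore free up to $k=(N\mu^2)^{4/3}$, and it doubles the width in ultra-high dimension. Both formulas extend to $(\epsilon,\delta)$-differential privacy. We also prove joint asymptotic normality over growing index sets, with the smallest possible variance inflation. One polynomial-time algorithm attains all three bounds.

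**Keywords**: Differential privacy, quantile regression, debiased estimator, simultaneous inference, minimax constant, convolution theorem.

## 1 Introduction

A regression analysis of confidential data usually ends with a table of coefficients and confidence intervals. In high dimensions the table may have more rows than there are individuals. Without privacy constraints this causes no difficulty, because a debiased interval is equally valid whether it is published alone or with a million others. Under differential privacy (DP), all rows draw on one budget.

Shen, Wang, Wang and Yan (2025) propose private estimation, debiasing and bootstrap procedures for sparse quantile regression. The noise they add to a debiased coordinate is calibrated to that coordinate alone, and they leave joint inference over growing index sets as an open problem. Calibrating the noise to all $k$ coordinates makes the intervals grow like $\sqrt{k}$. Reporting only a few selected coordinates says nothing about the rest. This leads to three questions.

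- *For how many coordinates can a private estimator be jointly normal, and with what variance?*
- *Beyond that number, how short can the intervals in a complete table be?*
- *When does privacy widen a simultaneous confidence band, and by how much?*

We answer each question with a sharp constant.

### 1.1 Literature Review

**Private inference.** In fixed dimension, private estimators can have the same limit law as non-private ones (Smith, 2011). Cai, Li, Xia and Zhang (2023) construct private debiased intervals for individual coefficients of a sparse linear model. Zhang, Nakada and Zhang (2024) add a private bootstrap for maxima, and Shen et al. (2025) treat quantile regression. Xia and Gu (2026) obtain simultaneous inference for rankings when the effect of privacy is negligible. These papers give sufficient conditions for validity. They do not determine how the optimal length depends on the number of intervals.

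**Lower bounds under privacy.** Fingerprinting and score attacks give the order of the privacy cost for many queries, for selection and for sparse estimation (Bun, Ullman and Vadhan, 2014; Steinke and Ullman, 2017; Cai, Wang and Zhang, 2021, 2023). Recent rate results cover support recovery (Gu and Cai, 2026) and signal detection (Hung, 2026). Sharp constants for squared error are known within classes of additive-noise mechanisms (Dong, Su and Zhang, 2021; Wei, Bienstock and Polychroniadou, 2026). The first of these two papers identifies the role of Fisher information. Our lower bounds cover all mechanisms. They use a score attack whose test statistic also depends on the debiased estimate computed from the other records.

**Stable algorithms.** Our algorithm uses several known devices: noisy hard thresholding (Dwork, Su and Zhang, 2021; Cai et al., 2021), aggregation over subsamples (Nissim, Raskhodnikova and Smith, 2007), propose-test-release (Dwork and Lei, 2009), and the ladder of outlier thresholds of Brown, Hopkins and Smith (2023). Paying only for coordinates above a threshold is the principle of the sparse vector technique (Dwork and Roth, 2014). For non-private inference in sparse quantile regression, see Belloni, Chernozhukov and Kato (2019).

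### 1.2 Our Contributions

For quantile level $\tau$ and sparsity $s$, put
$$
r_\tau=\frac{\min(\tau,1-\tau)}{\max(\tau,1-\tau)},\quad v_N=\frac{k}{r_\tau N\mu^2},\quad t=\sqrt{2\log_+\frac{k}{N\mu^2}},\quad T=\sqrt{2\log k},\quad S=\sqrt{2\log s}.
$$

1. **Joint normality.** Theorem 2 gives a jointly normal private estimator whose worst-case variance is inflated by the factor $1+v_N$. No regular private estimator does better, and none exists when $k\gg N\mu^2$.
2. **Intervals for every coefficient.** Theorem 3 finds the minimax half-length for $k\gg N\mu^2$, up to an additive $o(1)$.
3. **Simultaneous bands.** Theorem 4 finds the minimax half-width and locates the point at which privacy starts to matter.

The table gives half-lengths in standard errors, with $z_a=\Phi^{-1}(a)$.

| Guarantee | No privacy | Gaussian noise on every debiased coordinate | Optimal private procedure |
|---|---|---|---|
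| Each interval covers ($k\gg N\mu^2$) | $z_{1-\alpha/2}$ | $z_{1-\alpha/2}\sqrt{1+v_N}$ | $t+z_{1-2\alpha}$ |
| All intervals cover | $(T+S)/2$ | $T\sqrt{1+v_N}$ | $\max\{(T+S)/2,\;t+S\}$ |

One fact underlies both rows. A private algorithm can report, almost exactly, the $z$-statistics that exceed $t$ in absolute value. For a typical coordinate, it cannot tell apart values inside $(-t,t)$.

### 1.3 Paper Organization and Notation

Section 2 gives preliminaries and Section 3 presents the algorithm. Sections 4 and 5 contain the optimality results, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\log_+=\max(\log,0)$, and $\bar\tau=1-\tau$. The map $\Pi_R$ truncates each coordinate to $[-R,R]$, and $\mathrm{soft}_u(z)=z-\Pi_u(z)$. Let $\Lambda=\log(Np/\delta)$, where $p$ is the number of covariates and $\delta$ is the privacy slack defined below. The symbol $\tilde O$ hides a fixed power of $\Lambda$. Limits are taken as $N\to\infty$, with $\tau\in(0,1)$ and $\alpha\in(0,0.1]$ fixed.

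## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is an $N$-tuple whose entries are records or the empty symbol $\bot$. Two datasets are neighbors if one arises from the other by replacing a record with $\bot$. Let $g_\mu(y)=\Phi(\Phi^{-1}(y)+\mu)$.

**Definition 1.** An algorithm $M$ is $(\mu,\delta)$-GDP if, for all neighbors $D,D'$ and all events $E$,
$$
\mathbb P\{M(D)\in E\}\le g_\mu\big(\mathbb P\{M(D')\in E\}\big)+\delta. \tag{1}
$$

For $\delta=0$ this is the Gaussian differential privacy ($\mu$-GDP) of Dong, Roth and Su (2022). From now on, *private* means $(\mu,\delta)$-GDP. We use three facts from that paper.

- Two Gaussian laws with equal covariance and Mahalanobis distance at most $\mu$ satisfy (1) with $\delta=0$.
- An adaptive composition of $\mu_i$-GDP algorithms is $(\sum\mu_i^2)^{1/2}$-GDP.
- An $(\epsilon,0)$-DP algorithm is $2\epsilon$-GDP. The same comparison of trade-off functions shows that $(\epsilon,\delta)$-DP implies $(2\epsilon,\delta)$-GDP.

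Since $g_\mu$ is concave, (1) is preserved by post-processing and by mixing. In particular it holds for random neighbors and for events that also depend on that randomness.

### 2.2 Quantile Regression Model

The records are independent copies of $(X,Y)$, where $X=(1,x^\top)^\top$, $x\in\mathbb R^p$, and
$$
Y=X^\top\beta+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau .
$$
Let $f(\cdot\mid X)$ be the conditional density of $\varepsilon$, and let $\psi(e)=\tau-\mathbb I(e\le0)$. Define
$$
\Sigma=\mathbb E XX^\top,\qquad H=\mathbb E\{f(0\mid X)XX^\top\},\qquad w_j=H^{-1}e_j .
$$
We report the slopes in a given set $\mathcal G\subseteq\{1,\dots,p\}$ of size $k$, possibly all of them. After scaling by $\sqrt N$, the non-private debiased estimator has asymptotic covariance $\Omega=\tau\bar\tau\,(H^{-1}\Sigma H^{-1})_{\mathcal G\times\mathcal G}$. Write $\sigma_j^2=\Omega_{jj}$.

## 3 Differentially Private Estimation

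The algorithm soft-thresholds the debiased $z$-statistics at a level $u$ and adds Gaussian noise. Only coordinates above the threshold should consume privacy budget. There are two obstacles.

First, these coordinates depend on the data, and one record could concentrate its influence on them. We measure influence in a norm that changes slowly with the data, and we downweight influential records.

Second, there may be too many directions $w_j$ to estimate privately. We never release them. We average their estimates over many blocks, so that one record has a negligible effect on the debiased statistics through them.

The algorithm uses the bounds $\sigma$ and $C_0$ from the assumptions below, together with
$$
B=\lfloor N^{3/5}\rfloor,\quad b=N^{-2/15},\quad R=N^{1/15},\quad \nu=\Lambda^2/\sqrt N,\quad\omega=\Lambda\nu,\quad K=\lceil\Lambda^2/\mu\rceil .
$$

**Algorithm 1 (Private release of debiased coefficients).**

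*Input:* the data, a threshold $u\in[0,\Lambda]$ and a noise level $\kappa>0$. Put $\rho=\kappa\mu(1-2/\Lambda)$.

1. Replace each $X_i$ by $\Pi_\Lambda(X_i)$. Split the indices into $I_1,I_2$ of size $\lfloor N/\Lambda^3\rfloor$ each, and $I_3$ of size $n$. Empty records contribute zero to all sums.
2. Compute a private sparse estimate $\hat\beta$ from $I_1$ by noisy hard thresholding (Lemma 1).
3. Take $B$ disjoint blocks of size $n_0=\lfloor|I_2|/B\rfloor$ from $I_2$. On block $l$ form $\hat H_l=(2bn_0)^{-1}\sum_i\mathbb I(|Y_i-X_i^\top\hat\beta|\le b)X_iX_i^\top$. With a fixed rule for ties, let $\hat W$ have rows
$$\hat w_j=\frac1B\sum_{l=1}^B\operatorname*{argmin}_{\|w\|_1\le C_0}\|\hat H_lw-e_j\|_\infty,\qquad j\in\mathcal G.$$
4. For $i\in I_3$ let $\Gamma_i=(\sqrt N/n)X_i\psi(Y_i-X_i^\top\hat\beta)$. Put
$$\Gamma=\sum_{i\in I_3}\Gamma_i,\qquad V_i=\hat W\Gamma_i/\sigma,\qquad Z=\{\sqrt N\hat\beta_{\mathcal G}+\hat W\,\Pi_R(\Gamma)\}/\sigma .$$
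5. Let $c(z)=\min\{1,e^{(z^2-u^2)/2}\}$ and $\|\mathbf v\|_Z^2=\sum_jc(Z_j)\mathrm v_j^2$. For $i\in I_3$ define the load $\ell_i$ and weight $\lambda_i$, and the reweighted statistic, by
$$\ell_i=\|V_i\|_Z+\frac{\|\mathbf 1\|_Z}{\Lambda\sqrt N},\qquad\lambda_i=\min(1,\rho/\ell_i),\qquad\tilde Z=Z-\sum_{i\in I_3}(1-\lambda_i)V_i .$$
6. Let $Q_1$ be the least integer $q\ge0$ with $\#\{i:\ell_i>\rho e^{(q-K)\omega}\}\le q$. Put $Q=\max\{Q_1,\;K-(R-\|\Gamma\|_\infty)/\nu\}$.
7. Draw independent standard normal variables $\zeta_0$ and $(\zeta_j)_{j\in\mathcal G}$. If $Q+(\Lambda/\mu)\zeta_0>K/2$, set $\tilde\beta=0$. Otherwise set
$$\tilde\beta_j=\frac{\sigma}{\sqrt N}\big\{\mathrm{soft}_{u+\Lambda^{-2}}(\tilde Z_j)+\kappa\zeta_j\big\},\qquad j\in\mathcal G .$$

*Output:* $\tilde\beta$.

Step 3 is a variant of the CLIME estimator of Cai, Liu and Luo (2011). We make the following assumptions.

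**Assumption 1.** We have $k\to\infty$, $\Lambda=N^{o(1)}$, $0<\delta\le N^{-2}$, $\mu=O(1)$ and $1\le s\le\min(N^{1/8},k/2)$. Moreover $N\mu^2\ge sN^{c_0}$ for a constant $c_0>0$.

**Assumption 2.** We have $\mathrm{Cov}(x)\succeq C_0^{-1}I$, and $C_0^{-1}\le\mathbf v^\top\Sigma\mathbf v\le C_0$ for unit vectors with $\|\mathbf v\|_0\le N^{1/4}$. Every convex 1-Lipschitz $g$ satisfies $\mathbb P\{g(x)\ge\mathbb Eg(x)+y\}\le2e^{-y^2/C_0}$ for $y>0$.

**Assumption 3.** The density $f(\cdot\mid X)$ is bounded by $C_0$ and is $C_0$-Lipschitz, and $f(0\mid X)\ge C_0^{-1}$.

**Assumption 4.** At most $s$ slopes are nonzero, and $\|\beta\|_2\le C_0$. For $j\in\mathcal G$, $\|w_j\|_1\le C_0$ and $\sigma_j\le\sigma$.

Here $\sigma>0$ is fixed, and $C_0$ is any constant that is large enough given $\tau$ and $\sigma$. Let $\mathcal P$ be the class of laws satisfying Assumptions 2–4.

Assumption 1 allows a fixed privacy level and a dimension growing faster than any power of $N$. The concentration condition holds for Gaussian vectors, vectors with independent bounded entries, and their images under linear maps of bounded norm. The errors need no moments.

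To state the guarantee, define
$$
h_j=\frac{\sqrt N\beta_j}{\sigma},\qquad G_j=\frac1{\sigma\sqrt n}\sum_{i\in I_3}w_j^\top X_i\,\psi(\varepsilon_i),
$$
with untruncated covariates.

**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in polynomial time and is private for all large $N$. Suppose also that one of the following holds:*

*(a) $u=0$ and $\kappa^2=(1+\Lambda^{-1/2})(k+N^{c_0/2})/(r_\tau N\mu^2)$;*

*(b) $u\ge1$ and $ku^2e^{-u^2/2}+sN^{c_0/2}=o(N\mu^2\kappa^2)$.*

*Then, with probability $1-o(1)$ uniformly over $\mathcal P$,*
$$
\max_{j\in\mathcal G}\Big|\sqrt N\tilde\beta_j/\sigma-\mathrm{soft}_u(h_j+G_j)-\kappa\zeta_j\Big|=O(\Lambda^{-2}). \tag{2}
$$

The privacy guarantee holds for all datasets, whether or not the model is correct. Assumption 1 is in force for the rest of the paper.

## 4 Differentially Private Inference

### 4.1 Joint Normality over Growing Index Sets

Call an estimator $\check\beta$ *regular with limit* $\mathcal L$ if $\sqrt N(\check\beta_j-\beta_j)/\sigma$ converges in law to $\mathcal L$ along every sequence of laws in $\mathcal P$ and indices $j\in\mathcal G$ for which $\sigma_j\to\sigma$ and $\sqrt N\beta_j$ is bounded.

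**Theorem 2.** *(i) Under choice (a) of Theorem 1, $\kappa^2=(1+o(1))v_N+o(1)$, and*
$$
\sup_{P\in\mathcal P}\sup_E\Big|\mathbb P\{\sqrt N(\tilde\beta-\beta_{\mathcal G})\in E\}-\mathbb P\{\mathcal N(0,\Omega+\sigma^2\kappa^2I)\in E\}\Big|\to0,
$$
*where $E$ ranges over the rectangles in $\mathbb R^k$.*

*(ii) Let $v_N\to v\in(0,\infty]$, and suppose a private estimator is regular with limit $\mathcal L$. Then $v<\infty$, and $\mathcal L$ is the convolution of $\mathcal N(0,1)$ with a law whose Fisher information is at most $1/v$. In particular, the variance of $\mathcal L$ is at least $1+v$.*

The non-private limit is therefore attainable if and only if $k=o(N\mu^2)$. Sparsity does not relax this condition, since part (ii) holds even for $s=1$. The factor $r_\tau$ appears because the records on the less populated side of the quantile have the larger influence.

### 4.2 Confidence Intervals for Every Coefficient

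When $k\gg N\mu^2$, Wald intervals based on Theorem 2 have length of order $\sqrt{v_N}$ standard errors. Much shorter intervals exist.

Say that a sequence $L_N$ is *achievable coordinate-wise* if some private estimator $\check\beta$ satisfies
$$
\liminf_N\ \inf_{P\in\mathcal P}\ \min_{j\in\mathcal G}\ \mathbb P\big(|\check\beta_j-\beta_j|\le\sigma L_N/\sqrt N\big)\ge1-\alpha .
$$
Taking midpoints shows that this covers all intervals whose half-length is at most $\sigma L_N/\sqrt N$ with probability tending to one.

**Theorem 3.** *Let $k/(N\mu^2)\to\infty$.*

*(i) The sequence $L_N=t+z_{1-2\alpha}+3t^{-1/2}$ is achievable coordinate-wise.*

*(ii) Every sequence that is achievable coordinate-wise satisfies $L_N\ge t+z_{1-2\alpha}-o(1)$.*

*(iii) Consider any private intervals, of arbitrary random lengths, that each have asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P$ and $\mathcal G$. Under some law in $\mathcal P$ with $\beta=0$, the expected fraction of them with half-length at least $(1-o(1))\sigma t/\sqrt N$ is at least $1-2\alpha-o(1)$.*

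To first order, $t$ is the Bonferroni critical value for $k/(N\mu^2)$ hypotheses. Part (iii) shows that most rows of the table pay this correction, even when all coefficients vanish.

## 5 Private Simultaneous Inference

Say that $L_N$ is *achievable simultaneously* if some private estimator satisfies
$$
\liminf_N\ \inf_{P\in\mathcal P}\ \mathbb P\Big(\max_{j\in\mathcal G}|\check\beta_j-\beta_j|\le\sigma L_N/\sqrt N\Big)\ge1-\alpha .
$$

**Theorem 4.** *Let $L^*=\max\{(T+S)/2,\;t+S\}$. Some sequence $(1+o(1))L^*$ is achievable simultaneously, and every such achievable sequence is at least $(1-o(1))L^*$. Without the privacy constraint, the same holds with $(T+S)/2$ in place of $L^*$.*

Privacy has no first-order cost exactly when $2t+S\le(1+o(1))T$. If $s=k^{o(1)}$ and $k=(N\mu^2)^a$ with $a\ge1$ fixed, the ratio of the private to the non-private width tends to
$$
\max\big\{1,\;2\sqrt{1-1/a}\big\}.
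$$
This equals one up to $a=4/3$ and increases to two as $a\to\infty$. Thus optimal bands remain free well after regular estimation has become impossible.

The constant in Theorem 2 depends on the privacy definition and on the neighbor relation. The other two results are insensitive to these choices.

**Corollary 1.** *Consider $(\epsilon,\delta)$-DP with respect to replacing one record by any other. Substitute $\epsilon$ for $\mu$ in Assumption 1 and in $t$. Then Theorem 4 holds. If $t/\log\log(1/\delta)\to\infty$, Theorem 3 also holds, with $o(1)$ in place of $3t^{-1/2}$.*

## 6 Conclusion and Future Work

We have found the optimal variance of regular private estimators of many quantile regression coefficients, the optimal length of a complete table of intervals when $k\gg N\mu^2$, and the optimal width of a simultaneous band.

The results are asymptotic, and the algorithm takes the bounds $s$, $\sigma$ and $C_0$ as known. The exponent $1/8$ in Assumption 1 has not been optimized. We have not determined the best interval constant in the window $k\asymp N\mu^2$, or the band width for $s\gtrsim N\mu^2$. The lower bounds apply to every distributed protocol with a private output. The algorithm assumes a trusted machine with access to the records, and its communication cost remains to be studied.

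## Appendix A. Proof of Theorem 1

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O((Np)^{-C})$ for every $C$, uniformly over $\mathcal P$. By Bernstein's inequality, an average of $m\le N$ i.i.d. variables with variance $V$ and sub-exponential norm $M$ is within $\tilde O(\sqrt{V/m}+M/m)$ of its mean w.o.p.

Assumption 2 gives
$$
\|\mathbf v^\top X\|_{\psi_2}\lesssim\|\mathbf v^\top X\|_{L_2}\lesssim\|\mathbf v\|_1, \tag{3}
$$
and $\|\mathbf v\|_1$ may be replaced by $\|\mathbf v\|_2$ when $\|\mathbf v\|_0\le N^{1/4}$. Hence the truncation in Step 1 is inactive w.o.p., and we ignore it when studying accuracy.

Write $f=f(0\mid X)$, $m_f=\mathbb E(fx)/\mathbb Ef$ and $C_f=\mathbb E\{f\,(x-m_f)(x-m_f)^\top\}$. Block inversion and the identity $\mathbf v^\top C_f\mathbf v=\min_a\mathbb E\{f\,(\mathbf v^\top x-a)^2\}$ give
$$
w_j^\top X=e_j^\top C_f^{-1}(x-m_f),\qquad(\inf f)\,\mathrm{Cov}(x)\preceq C_f\preceq(\sup f)\,\mathrm{Cov}(x). \tag{4}
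$$
Also $1=\mathbb E(fx_j\,w_j^\top X)$, so $\sigma_j\gtrsim1$. Since $\mathrm{Var}(G_j)\le1$, Bernstein's inequality yields
$$
\mathbb P(|G_j|>y)\le3e^{-y^2/2},\qquad0\le y\le\Lambda. \tag{5}
$$

### A.1 The pilot estimator and the debiased statistics

**Lemma 1.** *There is a polynomial-time $\mu$-GDP estimator $\hat\beta$ based on $I_1$ with $\|\hat\beta\|_0=O(s)$ and $\|\hat\beta-\beta\|_2=\tilde O(\sqrt{s/N})$ w.o.p.*

**Proof.** Take $\lceil\Lambda^2\rceil$ disjoint batches of size $n'\asymp N/\Lambda^5$ from $I_1$, and start at $\beta^0=0$. On the next batch form
$$
\mathbf v=\beta^l+\frac{\eta}{n'}\sum_iX_i\psi(Y_i-X_i^\top\beta^l),
$$
where $\eta\le1$ is a small constant. Select a set $\mathcal S$ of $s'=C_1s$ coordinates one at a time, each time maximizing $|\mathrm v_j|$ plus fresh Laplace noise. Add Laplace noise to the selected entries, set the others to zero, and project onto the Euclidean ball of radius $C_0$. This gives $\beta^{l+1}$.

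All Laplace variables have scale $C\Lambda\sqrt{s'}/(n'\mu)$. The $\ell_\infty$-sensitivity of $\mathbf v$ is at most $\Lambda/n'$. For large $C$, each of the $2s'$ selections and releases is therefore $(\mu/\sqrt{8s'},0)$-DP, by the noisy-maximum and Laplace mechanisms (Dwork and Roth, 2014). Composition and the disjointness of the batches give $\mu$-GDP. Since $s\le N\mu^2$, all Laplace variables and all coordinates of the sampling error in $\mathbf v$ are $\tilde O(N^{-1/2})$ w.o.p.

Let $\Delta=\beta^l-\beta$ and $\mathbf g=\mathbb E\{X\int_0^{X^\top\Delta}f(y\mid X)\,dy\}$. Assumption 3 gives $a\int_0^af(y\mid X)\,dy\gtrsim\min(a^2,|a|)$. By (3), the Paley–Zygmund inequality and $\|\Delta\|_2\le2C_0$, we get $\Delta^\top\mathbf g\gtrsim\|\Delta\|_2^2$. Moreover $\|\mathbf g_I\|_2\lesssim\|\Delta\|_2$ whenever $|I|\le N^{1/4}$.

Let $\mathcal S^*$ be the support of $\beta$, and let $I$ be the union of $\mathcal S$, $\mathcal S^*$ and the support of $\beta^l$. For small $\eta$,
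$$
\|(\mathbf v-\beta)_I\|_2\le(1-c_1)\|\Delta\|_2+\tilde O(\sqrt{s/N}),
$$
where $c_1>0$ does not depend on $C_1$. In absolute value, each unselected entry of $\mathbf v$ is at most each selected entry plus $\tilde O(N^{-1/2})$. Hence
$$
\|\mathbf v_{\mathcal S^*\setminus\mathcal S}\|_2\le\sqrt{\tfrac{s+1}{s'-s-1}}\,\|(\mathbf v-\beta)_{\mathcal S\setminus\mathcal S^*}\|_2+\tilde O(\sqrt{s/N}).
$$
Now $\mathbf v_{\mathcal S}-\beta=(\mathbf v-\beta)_{\mathcal S\cup\mathcal S^*}-\mathbf v_{\mathcal S^*\setminus\mathcal S}$. For large $C_1$ we obtain $\|\beta^{l+1}-\beta\|_2\le(1-c_1/2)\|\Delta\|_2+\tilde O(\sqrt{s/N})$. Iterating proves the lemma. ∎

**Lemma 2.** *W.o.p., $\|\Gamma\|_\infty=\tilde O(\sqrt s)$,*
$$
\max_{i\in I_3,\,j\in\mathcal G}|(\hat w_j-w_j)^\top X_i|=\tilde O(N^{-1/15}),\qquad\max_{j\in\mathcal G}|Z_j-h_j-G_j|=O(\Lambda^{-2}).
$$

**Proof.** Condition on $\hat\beta$ and put $\Delta=\hat\beta-\beta$. An entry of $\hat H_l$ has bias $O(b+\|\Delta\|_2)$. Its summands have variance and sub-exponential norm $O(1/b)$. Thus $\max_l\|\hat H_l-H\|_\infty=\tilde O(N^{-2/15})$ entrywise. Since $w_j$ is feasible in Step 3,
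$$
\|H\hat w_j-e_j\|_\infty=\tilde O(N^{-2/15}).
$$
It follows that
$$
(\hat w_j-w_j)^\top\Sigma(\hat w_j-w_j)\le C_0\|\hat w_j-w_j\|_1\|H\hat w_j-e_j\|_\infty=\tilde O(N^{-2/15}).
$$
With (3), this proves the second claim.

Condition also on $I_2$. Then $\mathbb E\Gamma=-\sqrt N(H\Delta+\mathbf r)$ with $\|\mathbf r\|_\infty\lesssim\|\Delta\|_2^2$ and $\|H\Delta\|_\infty\lesssim\|\Delta\|_2$. Bernstein's inequality gives the first claim, so $\Pi_R(\Gamma)=\Gamma$. The conditional mean of $\sqrt N\Delta_j+\hat w_j^\top\Gamma$ is
$$
\sqrt N(e_j-H\hat w_j)^\top\Delta-\sqrt N\hat w_j^\top\mathbf r=\tilde O(sN^{-2/15})=\tilde O(N^{-1/120}).
$$
The variable $\hat w_j^\top X\psi(\varepsilon-X^\top\Delta)-w_j^\top X\psi(\varepsilon)$ has variance $\tilde O(N^{-2/15})$ and bounded sub-Gaussian norm. So the centered part of $\hat w_j^\top\Gamma/\sigma$ equals $\sqrt{N/n}\,G_j+\tilde O(N^{-1/15})$. Finally, $N/n=1+O(\Lambda^{-3})$ and $\max_j|G_j|\le\Lambda$ w.o.p. ∎

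### A.2 Privacy

Records in $I_1$ enter only through $\hat\beta$, so Lemma 1 protects them. Fix $\hat\beta$ and let $D,D'$ differ in $I_2\cup I_3$. Primes refer to $D'$. We always have $\|V_i\|_\infty\le\nu$.

A change in $I_3$ moves $\Gamma$ and $Z$ by at most $\nu$ in $\ell_\infty$. A change in $I_2$ leaves $\Gamma$ fixed and moves each $\hat w_j$ by at most $2C_0/B$ in $\ell_1$. In that case
$$
\|Z-Z'\|_\infty=O(N^{-8/15})\le\nu,\qquad\|V_i-V_i'\|_\infty\le\nu/B. \tag{6}
$$
The function $\log c$ is $\Lambda$-Lipschitz. So $\|\cdot\|_Z$ and $\|\cdot\|_{Z'}$ agree within a factor $e^{\omega/2}$. For each unchanged record, the second term in the load gives
$$
\|V_i-V_i'\|_Z\le(\Lambda^3/B)\ell_i\le\omega\ell_i/2 .
$$
Hence $e^{-\omega}\le\ell_i'/\ell_i\le e^\omega$. If $q$ satisfies the condition in Step 6 for $D$, then $q+1$ satisfies it for $D'$. Therefore $|Q-Q'|\le1$.

If $\max(Q,Q')>K$, both runs return $0$ except with probability $\Phi(-\Lambda/3)\le\delta$, and (1) holds.

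Otherwise, on each dataset $\Gamma$ is not truncated and at most $K$ loads exceed $\rho$. Since $K<n$, some load is at most $\rho$, and so $\|\mathbf 1\|_Z\le\Lambda\sqrt N\rho$. For an unchanged record,
$$
\|(1-\lambda_i)V_i-(1-\lambda_i')V_i'\|_Z\le(e^\omega-1)\lambda_i\ell_i+(\nu/B)\|\mathbf 1\|_Z\le3\omega\rho,
$$
and the left side vanishes for all but $2K$ records.

It remains to bound the direct effect of the change. If the changed record $i$ lies in $I_3$, label the datasets so that it is present in $D$. Its net contribution to $\tilde Z-\tilde Z'$ is $\lambda_iV_i$, whose norm is at most $\rho$. If it lies in $I_2$, then (6) gives $\|Z-Z'\|_Z=O(\Lambda N^{-1/30})\rho\le\rho$. Since $K\omega=\tilde O(N^{-c_0/2})$, in both cases
$$
\|\tilde Z-\tilde Z'\|_Z\le(1+6K\omega)\rho\le\kappa\mu(1-1/\Lambda).
$$

Both $\tilde Z$ and $\tilde Z'$ are within $(K+1)\nu\le\Lambda^{-2}$ of $Z$ in $\ell_\infty$. Coordinates with $|Z_j|\le u$ are thus thresholded to zero on both datasets, and all other coordinates have $c(Z_j)=1$. The thresholded vectors are consequently within Euclidean distance $\kappa\mu(1-1/\Lambda)$.

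The output is a function of the noisy score and the noisy vector. This pair is Gaussian. The squared Mahalanobis distance between its two laws is at most $\mu^2/\Lambda^2+\mu^2(1-1/\Lambda)^2\le\mu^2$, which proves (1).

### A.3 Accuracy

By Lemma 2 it suffices to show that $\max_i\ell_i\le\rho e^{-K\omega}$ with probability $1-o(1)$. Then $Q=0$, $\tilde Z=Z$, and the test in Step 7 is passed with probability $1-o(1)$.

Let $U_{ij}=\sqrt{\tau\bar\tau}\,w_j^\top X_i/\sigma$, so that $\mathbb EU_{ij}^2\le1$. Since $|\psi|\le\sqrt{\tau\bar\tau/r_\tau}$, Lemma 2 gives
$$
|V_{ij}|\le(N/n)(r_\tau N)^{-1/2}\{|U_{ij}|+\tilde O(N^{-1/15})\}.
$$
Let $Z^{(i)}$ be computed with record $i$ replaced by $\bot$. It is independent of $X_i$. By (4), $\|U_i\|_{Z^{(i)}}$ is a convex $O(1)$-Lipschitz function of $x_i$. Its conditional mean is at most $\|\mathbf 1\|_{Z^{(i)}}$. Assumption 2 and the comparison of norms in A.2 give, w.o.p.,
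$$
\max_i\ell_i\le\{1+O(1/\Lambda)\}\,\frac{\|\mathbf 1\|_Z+O(\Lambda)}{\sqrt{r_\tau N}}. \tag{7}
$$
In case (a), $\|\mathbf 1\|_Z=\sqrt k$, and (7) is at most $\rho e^{-K\omega}$ by the choice of $\kappa$.

In case (b), Lemma 2 gives $\|\mathbf 1\|_Z^2\le s+2\sum_jc(G_j)$. By (5),
$$
\mathbb Ec(G_j)=e^{-u^2/2}\Big\{1+\int_0^uye^{y^2/2}\,\mathbb P(|G_j|>y)\,dy\Big\}\le3u^2e^{-u^2/2}.
$$
By Markov's inequality, (7) is $o_{\mathbb P}(\kappa\mu)$. This completes the proof of Theorem 1. ∎

## Appendix B. Tools for the Lower Bounds

### B.1 A two-sample model inside quantile regression

Take groups $0$ and $1$ of sizes $N_0=\lceil\tau N+N^{2/3}\rceil$ and $N_1=\lceil\bar\tau N+N^{2/3}\rceil$, and let $N_+=N_0+N_1$. Put $a_i=-\sqrt{N_1/(N_+N_0)}$ in group $0$ and $a_i=\sqrt{N_0/(N_+N_1)}$ in group $1$. Then
$$
\sum_ia_i=0,\qquad\sum_ia_i^2=1,\qquad\max_ia_i^2\sim(r_\tau N)^{-1}.
$$
Consider the observations
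$$
x_i=m+a_ih+\xi_i\in\mathbb R^k,\qquad\xi_i\ \text{i.i.d. }\mathcal N(0,I). \tag{8}
$$
In this model we write $G=\sum_ia_i\xi_i$ and $Z=\sum_ia_ix_i=h+G$. The residuals $x_i-a_iZ$ are independent of $Z$, and their law does not depend on $h$.

Call $(h,m)$ *admissible* if $\|h\|_0\le s$, $\|h\|_\infty\le\Lambda$ and $\|m\|_\infty\le N^{-1/3}$.

**Lemma 3.** *For admissible $(h,m)$ there are laws $P_{h,m}\in\mathcal P$ with $\sigma_j=\sigma(1+o(1))$ and $\sqrt N\beta_{\mathcal G}=c_N\sigma h$, where $c_N=1+O(N^{-1/8})$ does not depend on $(h,m)$. If $h=0$, then $\beta=0$. For every algorithm $M$ there is an algorithm $M'$ for model (8) whose output law under $(h,m)$ is within $o(1)$, in total variation, of that of $M$ under $P_{h,m}$. These statements are uniform in $(h,m)$. If $M$ is private, so is $M'$.*

**Proof.** *The simulation.* Let $b_*=N^{-1/4}$. Let $f_*$ be the logistic density with $\tau$-quantile $0$ and $f_*(0)=(1+N^{-1/8})\sqrt{\tau\bar\tau}/\sigma$. Let $r$ rise linearly from $0$ to $1$ on an interval of length $b_*$ containing $0$, and be constant on either side. By continuity, the interval can be placed so that $\int rf_*=\bar\tau$.

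The algorithm $M'$ draws $N$ independent labels, each equal to $1$ with probability $\bar\tau$. For each label it takes the next unused vector of that group as $x_{\mathcal G}$, and it fills the other covariates with independent standard normal variables. It draws $Y$ from the density $(1-r)f_*/\tau$ for label $0$ and from $rf_*/\bar\tau$ for label $1$. An empty vector gives an empty record. It then runs $M$.

If a group is exhausted, which has probability $o(1)$, $M'$ returns a fixed value. Each vector is used at most once, so privacy is preserved. Up to the exhaustion event, the simulated records are i.i.d.

*The conditional quantile.* Let $m_0,m_1$ be the group means and put
$$
\theta=m_1-m_0=\frac{1+O(N^{-1/3})}{\sqrt{N\tau\bar\tau}}\,h,\qquad\vartheta=\theta^\top\{x_{\mathcal G}-(m_0+m_1)/2\}.
$$
Given the label, $\vartheta$ is normal with mean $\pm\|\theta\|_2^2/2$ and variance $\|\theta\|_2^2=\tilde O(s/N)$. The odds of label $1$ given $x$ are $(\bar\tau/\tau)e^\vartheta$. Its probability is therefore $\bar\tau+\tau\bar\tau\vartheta'$, where $\vartheta'=\vartheta+O(\vartheta^2)$. So $Y$ has conditional density
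$$
f_*(y)\{1+\vartheta'(r(y)-\bar\tau)\}.
$$
When $|\vartheta|\le b_*$, the factor in braces is $1+O(b_*)$, and the logarithm of the density is $O(1)$-Lipschitz. The conditional distribution function is $\int_{-\infty}^yf_*-\vartheta'K_*(y)$, where $K_*(y)=\int_{-\infty}^y(\bar\tau-r)f_*$. This function $K_*$ is Lipschitz, and $K_*(0)=\tau\bar\tau+O(b_*)$. The conditional $\tau$-quantile is therefore
$$
X^\top\beta+O(\vartheta^2),\qquad\text{where }X^\top\beta:=K_*(0)\,\vartheta/f_*(0).
$$
This $\beta$ has the stated form.

Define $P_{h,m}$ with the same law of $x$. If $|\vartheta|\le b_*$, shift the conditional law of $Y$ so that its $\tau$-quantile is exactly $X^\top\beta$. Otherwise let $Y-X^\top\beta$ have density $f_*$. The squared Hellinger distance between a record from $P_{h,m}$ and a simulated record is
$$
O\{\mathbb E\vartheta^4+\mathbb P(|\vartheta|>b_*)\}=\tilde O(s^2/N^2)=o(1/N).
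$$
This proves the total variation claim.

*Membership in $\mathcal P$.* We have $\mathrm{Cov}(x)=I+\tau\bar\tau\theta\theta^\top$ and $\|\mathbb Ex\|_\infty\le2N^{-1/3}$. Also $x$ is within distance $\|\theta\|_2\le1$ of a Gaussian vector with identity covariance. This gives Assumption 2. Assumption 3 and the conditions on $\beta$ follow from the construction.

Finally, $f(0\mid X)=f_*(0)\{1+O(b_*)\}$, and it depends only on the covariates in the support of $h$. By (4), $f_*(0)C_f^{-1}$ is within $O(b_*)$ of $I$ in operator norm. It is diagonal outside a block of size at most $s$. Since $\|m_f\|_\infty=O(1)$, we get $\|w_j\|_1=O(1+b_*\sqrt s)=O(1)$. Also $\sigma_j^2=\tau\bar\tau\{1+O(b_*)\}/f_*(0)^2$, which is at most $\sigma^2$ and tends to $\sigma^2$. ∎

### B.2 An information inequality

In (8), let the $h_j$ be i.i.d. from a prior on $[-\Lambda,\Lambda]$, and let $m$ be independent with any law. Let $(A_j)$ be the output of a private algorithm, and let $J$ be an independent uniform index. Write $\bar\xi=N_+^{-1}\sum_i\xi_i$. It is independent of $(h,G)$.

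Let $\gamma(A,z)$ be twice continuously differentiable in $z$ and zero for $|z|>\Lambda$. Let $\bar\gamma(z)$ be the supremum of $|\gamma|+|\partial_z\gamma|+|\partial_z^2\gamma|$ over all $A$ and all points within $N^{-1/3}$ of $z$.

**Lemma 4.** *Suppose $\sup\bar\gamma=\tilde O(1)$ and $k\,\mathbb E\bar\gamma(Z_J)^2=\tilde O(N\mu^2)$. Let $a$ be the value of $a_i$ in either group. With $\gamma$ evaluated at $(A_J,Z_J)$,*
$$
\mathbb E\Big[\gamma\cdot\Big(G_J+\frac{\bar\xi_J}{a}\Big)-\partial_z\gamma-\frac{\gamma^2}2\Big]\le\frac{(1+o(1))\mu^2}{2ka^2}+\tilde O(N^{-1/2})\,\mathbb E\bar\gamma(Z_J). \tag{9}
$$
*Consequently,*
$$
\mathbb E\big[\gamma G_J-\partial_z\gamma-\gamma^2/2\big]\le N\mu^2/k+\tilde O(N^{-1/2})\,\mathbb E\bar\gamma(Z_J). \tag{10}
$$

**Proof.** For $i$ in the chosen group define
$$
\mathbf v_i=a\big(\gamma(A_j,Z_j-a\xi_{ij})\big)_j,\qquad F_i=\mathbf v_i^\top\xi_i-\|\mathbf v_i\|_2^2/2 .
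$$
Define $\mathbf v_i'$ and $F_i'$ in the same way, but run the algorithm with record $i$ replaced by $\bot$. Since $Z-a\xi_i$ does not involve $\xi_i$, the vector $\mathbf v_i'$ is independent of $\xi_i$. Hence $\mathbb Ee^{F_i'}=1$.

The $Z_j$ are i.i.d., so Bernstein's inequality gives $\sum_j\bar\gamma(Z_j)^2=\tilde O(N\mu^2)$ w.o.p. Thus $|F_i'|\le B_0$ w.o.p., for some $B_0=\tilde O(1)$. By (1) and $g_\mu(y)\le e^{\mu^2/2}\sqrt y$, we have $\mathbb P(|F_i|>B_0)\le2N^{-2}$.

Represent $\Pi_{B_0}F_i'$ in law as $q(\zeta)$, with $q$ nondecreasing and $\zeta$ standard normal. By (1), for every $y$,
$$
\mathbb P(\Pi_{B_0}F_i>y)\le\mathbb P\{q(\zeta+\mu)>y\}+\delta .
$$
Integrating and applying the Donsker–Varadhan inequality gives
$$
\mathbb E\,\Pi_{B_0}F_i\le\mu^2/2+\log\mathbb Ee^{q(\zeta)}+2B_0\delta\le\mu^2/2+\tilde O(N^{-2}).
$$

Let $\mathcal E$ be the event on which all $|F_i|\le B_0$, all $|\xi_{ij}|\le\Lambda$, and for each $j$ the group average of $\xi_{ij}^2$ is within $\Lambda N^{-1/2}$ of $1$. Then $\mathbb P(\mathcal E^c)=O(1/N)$. The group average $\bar F$ of the $F_i$ therefore satisfies
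$$
\mathbb E[\bar F;\mathcal E]\le\mu^2/2+\tilde O(1/N)=(1+o(1))\mu^2/2 .
$$
The group average of the $\xi_i$ equals $aG+\bar\xi$. Let $\Theta_j$ be the integrand in (9) at index $j$. On $\mathcal E$, Taylor's formula gives
$$
\bar F=a^2\sum_j\{\Theta_j+\tilde O(N^{-1/2})\,\bar\gamma(Z_j)\}.
$$
It remains to bound the contribution of $\mathcal E^c$. On the support of $\bar\gamma(Z_j)$ we have $|G_j|\le2\Lambda+1$, so $|\Theta_j|\le\tilde O(1)\,\bar\gamma(Z_j)(1+|\bar\xi_j/a|)$. These bounds are i.i.d. over $j$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Big[\sum_j|\Theta_j|;\mathcal E^c\Big]\le\tilde O(N^{-1/2})\big\{k\,\mathbb E\bar\gamma(Z_J)+\sqrt{N\mu^2}\big\}.
$$
The last term is $o(\mu^2/a^2)$, and (9) follows.

For (10), average (9) over the two groups with weights $N_0a^2$ and $N_1a^2$, using each group's own $a$. The weights sum to one, and the terms in $\bar\xi$ cancel because $\sum_ia_i=0$. ∎

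### B.3 Values below $t$ cannot be told apart

**Lemma 5.** *Let $t\to\infty$ and $m=0$, and let the prior put mass at least $1/2$ at zero. Let $A_j\in[-1,1]$ be private outputs, and put $d(z)=\mathbb E(A_J\mid Z_J=z)$. Let $g_1,g_2$ be continuously differentiable probability densities supported in $[-t_-,t_-]$, where $t_-=t-t^{-1/2}$, with $|g_i|+|g_i'|=\tilde O(1)$. Then*
$$
\int d\,(g_1-g_2)\to0 .
$$

**Proof.** Let $\pi$ be the marginal density of $Z_j$. Then $\pi\ge\phi/2$, and the first two derivatives of $\log\pi$ are $\tilde O(1)$ on $[-\Lambda,\Lambda]$. The posterior of $h_j$ given all the data depends only on $Z_j$. Tweedie's formula gives $\mathbb E(G_j\mid\text{data})=-(\pi'/\pi)(Z_j)$.

Take
$$
\gamma(A,z)=\frac{\lambda A}{\pi(z)}\int_z^\infty(g_1-g_2),\qquad\lambda=e^{-(t^2+t_-^2)/4}.
$$
The integral vanishes outside $[-t_-,t_-]$ and is at most $1$ in absolute value. Therefore
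$$
\sup\bar\gamma=\tilde O(\lambda e^{t_-^2/2})=\tilde O(1),\qquad\mathbb E\bar\gamma=\tilde O(\lambda),\qquad\mathbb E\bar\gamma^2=\tilde O(e^{-t^2/2}),\qquad\mathbb E\gamma^2\lesssim te^{-t^2/2}.
$$
Since $e^{-t^2/2}=N\mu^2/k$, Lemma 4 applies. Moreover
$$
\mathbb E[\gamma G_J-\partial_z\gamma]=-\mathbb E[\partial_z(\gamma\pi)/\pi]=\lambda\int d\,(g_1-g_2).
$$
Dividing (10) by $\lambda$ gives
$$
\int d\,(g_1-g_2)\le Cte^{-(t^2-t_-^2)/4}+o(1)\le Cte^{-\sqrt t/4}+o(1)\to0 .
$$
Exchanging $g_1$ and $g_2$ completes the proof. ∎

## Appendix C. Proofs of Theorems 2–4 and Corollary 1

In each lower bound, Lemma 3 transfers the procedure to model (8). There, for fixed $m$, the likelihood ratio of $h=ye_j$ to $h=0$ is $e^{yZ_j-y^2/2}$.

### C.1 Proof of Theorem 2

(i) We use two results from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1). Consider i.i.d. centered vectors in $\mathbb R^k$ whose coordinates have bounded sub-exponential norms and variances bounded below.

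- The law of their normalized sum differs on rectangles from the matching Gaussian law by $O\{(\log^7(kn)/n)^{1/6}\}$.
- Moving the faces of a rectangle by $\eta$ changes its Gaussian probability by $O(\eta\sqrt{\log k})$.

Apply the first result to $(G_j)$, conditionally on $(\zeta_j)$. Apply the second to the remainder in (2). This proves (i).

(ii) Let $A_j=\sqrt N\check\beta_j/\sigma$. Take $h=0$ and $m\sim\mathcal N(0,(\Lambda/N)I)$, which is admissible with probability $1-o(1)$. Regularity along every sequence implies uniform convergence over $j$ and admissible $m$. Hence $A_J-y$ converges to $\mathcal L$ under $h=ye_J$, for each fixed $y$.

Under $h=0$, pass to a subsequence along which $(A_J,Z_J)$ converges in law to some $(A,Z)$. Let $\hat{\mathcal L}$ be the characteristic function of $\mathcal L$. The likelihood ratios are uniformly integrable, so
$$
\mathbb E\,e^{i\theta(A-y)+yZ-y^2/2}=\hat{\mathcal L}(\theta)\qquad\text{for all real }\theta,y.
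$$
As in the standard proof of Hájek's (1970) theorem, continue analytically to $y=i(\theta'-\theta)$. This gives
$$
\mathbb E\,e^{i\theta(A-Z)+i\theta'Z}=\hat{\mathcal L}(\theta)\,e^{\theta^2/2}\,e^{-\theta'^2/2}.
$$
Thus $\Xi=A-Z$ is independent of $Z$.

Let $v<\infty$. Take $\gamma(A,z)=\chi(z)g(A-z)$, with $\chi$ and $g$ smooth and compactly supported. Apply (9) to the group with the larger $a^2$. The data involve $\bar\xi$ only through $m+\bar\xi$. So $\mathbb E(\bar\xi_j/a\mid\text{data})$ has $L_2$-norm $O(\Lambda^{-1/2})$, and the term in $\bar\xi$ vanishes in the limit. Since $\mathbb E\{Z\chi(Z)-\chi'(Z)\}=0$, we obtain
$$
2\,\mathbb E\chi(Z)\,\mathbb Eg'(\Xi)-\mathbb E\chi(Z)^2\,\mathbb Eg(\Xi)^2\le1/v .
$$
Let $\chi\uparrow1$. The supremum of $2\mathbb Eg'(\Xi)-\mathbb Eg(\Xi)^2$ over $g$ is the Fisher information of $\Xi$, which is therefore at most $1/v$. If $\Xi$ has finite variance, approximating $g(x)=(x-\mathbb E\Xi)/v$ gives $\mathrm{Var}(\Xi)\ge v$.

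If $v=\infty$, multiply $\gamma$ by $v_N^{-1/2}$ and divide (9) by the same factor. The limit gives $\mathbb Eg'(\Xi)\le0$ for every $g$. Replacing $g$ by $-g$ gives equality. The law of $\Xi$ would then be a multiple of Lebesgue measure, which is impossible. ∎

### C.2 Proof of Theorem 3

Write $y_0=z_{1-2\alpha}$ and $\eta=t^{-1/2}$.

(i) Run Algorithm 1 with $u=t+\eta$ and $\kappa=1/t$. Condition (b) holds because $ke^{-u^2/2}\le N\mu^2e^{-\sqrt t}$.

Put $a_0=2\alpha/\phi(y_0)$, the Mills ratio at $y_0$. It decreases in $y_0$, so $a_0<0.72<y_0$ for $\alpha\le0.1$. Let $W_j=\sqrt N\tilde\beta_j/\sigma$, and let the $U_j$ be independent and uniform on $[-a_0,a_0]$. Define $\check\beta_j=\sigma A_j/\sqrt N$, where
$$
A_j=\begin{cases}W_j+u\,\mathrm{sign}(W_j),&|W_j|>\eta,\\ U_j,&|W_j|\le\eta.\end{cases}
$$

Fix $j$. We treat $h_j\ge0$, the other case being symmetric. By (2), $|W_j-\mathrm{soft}_u(h_j+G_j)|\le\eta/2$ and $|G_j|\le t$ with probability $1-o(1)$. On this event, if $|W_j|>\eta$, then $|A_j-h_j|\le|G_j|+\eta\le L_N$.

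Write $h_j=L_N+y$. A failure of coverage thus requires both $h_j+G_j\le t+3\eta$ and $U_j<y$. The second is impossible unless $y>-a_0>-y_0$. In that case the Berry–Esseen theorem and $\mathrm{Var}(G_j)\le1$ bound the failure probability by
$$
\Phi(-y_0-y)\Big(\frac12+\frac y{2a_0}\Big)+o(1),
$$
uniformly in $y$. The function $y\mapsto\alpha/\Phi(-y_0-y)$ is convex because $\Phi$ is log-concave. Its tangent at $0$ is $1/2+y/(2a_0)$. The failure probability is therefore at most $\alpha+o(1)$.

(ii) Suppose that, along a subsequence, $\limsup(L_N-t)<y<y_0$ for a fixed $y$. Put $h_*=t+y$ and $A_j=\mathrm{sign}(\check\beta_j)$. Define $d$ as in Lemma 5, with the prior concentrated at zero.

Under $h=\pm h_*e_j$, coverage of $\beta_j$ forces $A_j=\pm1$. Averaging over $j$ and using the likelihood ratio gives
$$
\int d(z)\{\phi(z-h_*)-\phi(z+h_*)\}\,dz\ge2(1-2\alpha)-o(1). \tag{11}
$$
Let $\chi$ be an even smooth function with values in $[0,1]$ and $|\chi'|\lesssim t$. Take it equal to $1$ for $|z|\le t_--1/t$ and to $0$ for $|z|\ge t_-$. The functions $\chi(z)\phi(z\mp h_*)$ have equal mass, which tends to $\Phi(-y)$. By Lemma 5, their contribution to (11) is $o(1)$. The rest contributes at most $2\{1-\Phi(-y)\}+o(1)$. Hence $\Phi(-y)\le2\alpha$, which contradicts $y<y_0$.

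(iii) Let $h_*=t-\sqrt t$, and let $A_j$ indicate that the $j$th interval contains $c_N\sigma h_*/\sqrt N$. Coverage gives $\int d(z)\phi(z-h_*)\,dz\ge1-\alpha-o(1)$. Both $\chi\phi$ and $\chi\phi(\cdot-h_*)$ have mass $1-o(1)$. Lemma 5 therefore gives $\int d\,\phi\ge1-\alpha-o(1)$.

The same holds with $-h_*$ in place of $h_*$. Under $P_{0,0}$, the $J$th interval thus contains both points with probability at least $1-2\alpha-o(1)$. ∎

### C.3 Proof of Theorem 4

*Upper bound.* Run Algorithm 1 with $u=L^*-S+\sqrt T$ and $\kappa=1/T$. Since $u\ge t+\sqrt T$, we have $ke^{-u^2/2}\le N\mu^2e^{-T/2}$, and condition (b) holds.

By (5), with probability $1-o(1)$, all $|G_j|$ are at most $T+\sqrt T$, and those with $h_j\ne0$ are at most $S+\sqrt T$. Also $\max_j|\kappa\zeta_j|\le2$ with probability $1-o(1)$. By (2), the error in units of $\sigma/\sqrt N$ is then at most

- $u+S+\sqrt T+O(1)=L^*+o(T)$ when $h_j\ne0$;
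- $(T+\sqrt T-u)_++O(1)\le L^*+O(1)$ when $h_j=0$.

Without privacy, apply $\mathrm{soft}_u$ directly to $Z$ with $u=(T-S)/2$, and use Lemma 2.

*The lower bound $(T+S)/2$.* This step does not use privacy. It rests on the known threshold $T+S$ for exact support recovery (Butucea et al., 2018), and we include the short argument.

Fix a small $\eta>0$, and suppose $L_N\le(T+S)/2-\eta T$ along a subsequence. Take $m=0$. Let $h$ equal $h_*=T+S-\eta T$ on a uniformly random set of $s$ coordinates, and zero elsewhere. Thresholding $\sqrt N\check\beta_j/\sigma$ at $h_*/2$ recovers this set with probability at least $1-\alpha-o(1)$.

The Bayes rule selects the $s$ largest $Z_j$. But the smallest $Z_j$ on the support is $(1-\eta)T+o_{\mathbb P}(T)$, and the largest off the support is $T+o_{\mathbb P}(T)$. So the Bayes rule succeeds with probability $o(1)$, a contradiction.

*The lower bound $t+S$.* Suppose $L_N\le t+S-3\eta T$ along a subsequence. The previous step and $S\le T$ imply $t\ge2\eta T\to\infty$. Theorem 3(ii) then implies $S\ge2\eta T$.

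Take $m=0$ and $h_*=t+S-\eta T$. Let the $h_j$ be independent, equal to $h_*$ and to $-h_*$ with probability $s/(4k)$ each, and zero otherwise. Since $s\to\infty$, this $h$ is admissible with probability $1-o(1)$.

Let $\chi(z)=(z-t+2)^2(t-1-z)^2$ on $[t-2,t-1]$, and zero elsewhere. Define
$$
M_*=\int\chi(z)\phi(z-h_*)\,dz,\qquad g(z)=\frac{\chi(z)\phi(z-h_*)}{M_*},\qquad R_j=\mathbb I(h_j\ne0)\,\chi\big(\mathrm{sign}(h_j)Z_j\big).
$$
Integrating over the last $1/T$ of the interval gives $M_*\gtrsim T^{-3}\phi(S-\eta T+1)$. Hence $|g|+|g'|=\tilde O(1)$ and $sM_*\to\infty$. The $R_j$ are i.i.d. with values in $[0,1]$, and their sum has mean $sM_*/2$. The ratio of the sum to its mean therefore tends to $1$ in $L_2$.

Let $A_j=\mathrm{sign}(\check\beta_j)$, and define $d$ under the present prior. When the band covers, $A_j=\mathrm{sign}(h_j)$ for every nonzero $h_j$. Thus
$$
\mathbb E\sum_jR_jA_j\,\mathrm{sign}(h_j)\ge(1-2\alpha-o(1))\,sM_*/2 .
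$$
On the other hand, $A_j$ and $h_j$ are conditionally independent given $Z_j$. So the left side equals
$$
\frac{sM_*}4\int d(z)\{g(z)-g(-z)\}\,dz,
$$
which is $o(sM_*)$ by Lemma 5. This is a contradiction. Since $\eta$ is arbitrary and $L^*\ge T/2$, the theorem follows. ∎

### C.4 Proof of Corollary 1

Extend an $(\epsilon,\delta)$-DP algorithm by substituting a fixed record for $\bot$. It is then $(2\epsilon,\delta)$-GDP, so the lower bounds apply with $\mu=2\epsilon$.

Conversely, $g_\mu(y)\le e^{\epsilon/2}y+\Phi\{\mu/2-\epsilon/(2\mu)\}$. Take $\mu=c_2\epsilon/\sqrt{\log(1/\delta)}$ with a small constant $c_2$. A $(\mu,\delta^2)$-GDP algorithm is then $(\epsilon/2,2\delta^2)$-DP for our neighbor relation. Replacing a record takes two such steps, so the algorithm is $(\epsilon,\delta)$-DP under replacement.

Both values of $\mu$ satisfy Assumption 1 with $c_0/2$ in place of $c_0$. They change $t^2$ by $O(\log\log(1/\delta))$. Under the condition stated for Theorem 3, this changes $t$ by $o(1)$.

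For Theorem 4, either all these values of $t$ are zero, or $\log k\gtrsim\log N$. In the second case $\log\log(1/\delta)\le\log\Lambda=o(\log k)$, so $t$ changes by $o(T)$. ∎
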